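# THE MINIMUM VOLUME ELLIPSOID ESTIMATOR AT SMOOTH NON-ELLIPTIC MODELS OF HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Wang (1996) proved strong consistency and continuity of the minimum volume ellipsoid estimator at elliptic models, assuming that its functional is unique. We show that for smooth models of sufficiently high dimension neither assumption is needed. The functional is then unique and Hölder continuous of order 1/2, and the estimator is strongly consistent with error $O_P(n^{-1/3})$. No symmetry or unimodality is required. The results cover independent components with smooth densities and eight moments, and densities that have a bounded log-Hessian and satisfy a Poincaré inequality. The dimension needed depends only on the constants in these conditions. For independent components, the normalized scatter functional is close to the covariance matrix minus a rank one skewness term.

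*Key words and phrases:* Cross-checking, high dimension, independent components, multivariate location and scatter, strong consistency, uniqueness.

## 1. Introduction

Robust estimates of location and scatter are used for outlier detection, dimension reduction and independent component analysis, often on data that are far from elliptically symmetric. One of the best known is the minimum volume ellipsoid estimator (MVE) of Rousseeuw (1985), which fits the smallest ellipsoid containing half of the data. For unimodal elliptic models, Davies (1987, 1992) established its consistency and, under a derivative condition, Hölder continuity of order 1/2 and cube root convergence. He and Wang (1996, Theorem 2.2) obtained continuity and strong consistency for elliptic models that need not be unimodal, by assuming that the population problem has a unique solution.

Uniqueness is the main obstacle to going further. Tatsuoka and Tyler (2000) proved it for certain symmetric non-elliptic distributions, and showed that it can fail at symmetric and strictly unimodal ones. For even log-concave densities, Cordero-Erausquin and Rotem (2023) proved a log-concavity property of the probability of centered ellipsoids; see Paouris and Pathak (2026) for a non-symmetric counterpart concerning the Gaussian measure of convex bodies. These arguments rest on symmetry or convexity. For the related minimum covariance determinant, Cator and Lopuhaä (2012) developed a general theory that assumes uniqueness. They remarked that the assumption may be hard to verify even for independent components with a common symmetric unimodal density.

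In this paper, high dimension takes the place of symmetry and convexity. Suppose that the direction of a $p$-variate observation obeys a moment bound and a small ball bound, and that its log-radius is smooth on a scale much larger than $1/p$. We prove that the MVE functional is then unique, bound its modulus of continuity explicitly in terms of $p$, and identify it approximately. The model may be skewed and may have exponentially many modes. The scale $1/p$ is of the best possible order.

The results are stated in Section 2, and Section 3 applies them to the cross-checking method of He and Wang. All proofs are given in the Appendix.

## 2. Uniqueness, Consistency and Continuity of MVE

We write $|S|$ for a determinant, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_r$ for the $L_r$ norm of a random variable. For $a\in\mathbb R^p$ and positive definite $S$, let $E(a,S)=\{x:(x-a)'S^{-1}(x-a)\le1\}$. An MVE functional $T(G)=(t_G,C_G)$ is any pair minimizing $|S|$ subject to $P_G(E(a,S))\ge1/2$. Given $n$ independent observations from $F$, the estimator $(t_n,C_n)$ minimizes $|S|$ among ellipsoids containing at least $k_n=n/2+O(1)$ of them. As in He and Wang (1996), $d(F,G)$ is the infimum of those $\eta>0$ for which

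$$P_F(E(a,S))\le P_G(E(a,(1+\eta)S))+\eta\quad\text{for all }(a,S),$$

and the same holds with $F$ and $G$ interchanged.

The conditions of He and Wang make sense for any $F$. We write $T(F)=(t,C)$.

**Condition B.** *$T(F)$ exists and is unique.*

**Condition C.** *$P_F(E(t,bC))>1/2$ whenever $b>1$.*

**Proposition 2.1.** *Let $F$ give probability less than $1/2$ to each hyperplane and satisfy Conditions* B *and* C. *Then $T(G)$ exists when $d(F,G)$ is small, every choice of it tends to $T(F)$ as $d(F,G)\to0$, and $(t_n,C_n)\to T(F)$ almost surely.*

This contains Theorem 2.2 of He and Wang, whose Condition A is equivalent to B. Its proof is a standard compactness argument, for which we claim no novelty. Our task is to prove Conditions B and C and to make the conclusion quantitative.

For a random vector $X\ne0$, write $X=e^YU$ with $\|U\|^2=p$, and put $\tilde U=(1,U')'$. Let $K\ge1$ and $\omega\ge1$.

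**Condition D (direction).** *For all symmetric matrices $\Gamma$ of order $p+1$, unit vectors $w$ and $\delta>0$,*

$$\|\tilde U'\Gamma\tilde U-\operatorname{tr}\Gamma\|_4\le K\|\Gamma\|,\qquad P(|w'\tilde U|\le\delta)\le K\delta^{1/K}.$$

**Condition R (radius).** *$Y$ has median zero. Given $U=u$, it has a density $h_u$ with Lipschitz constant $L(u)$, where*

$$\|L(U)\|_2\le\omega^2,\qquad \mathbb E\,h_U(0)\ge\omega/K.$$

Thus $1/\omega$ is the scale on which the log-radius varies. Let $\mathcal F(K,\omega)$ consist of the distributions of all nonsingular affine images of such vectors $X$.

To compare $(a,S)$ with $(t,C)$, put $\sigma=(2p)^{-1}\log(|S|/|C|)$, $S_*=e^{-2\sigma}S$ and

$$\Delta=\operatorname{tr}(S_*^{-1}C)-p+p\,(a-t)'S_*^{-1}(a-t).\tag{2.1}$$

Both quantities are affine invariant. The first measures size. The second is twice the Kullback-Leibler divergence between $N(t,C/p)$ and $N(a,S_*/p)$, so it is locally a squared distance in location and shape.

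Below, $x\lesssim y$ and $x=O(y)$ involve constants that depend only on $K$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Statements about $n\to\infty$ are for fixed $F$.

**Theorem 2.1.** *For each $K$ there are $c_0,c_1>0$ such that every $F\in\mathcal F(K,\omega)$ with $1\le\omega\le c_0p$ has the following properties.*

(1) *Conditions* B *and* C *hold. Moreover, for all $(a,S)$ with $|S|=|C|$,*

$$P_F(E(a,S))\le\tfrac12-c_1\min\{1,\omega\Delta/p\}.$$

(2) *If $d(F,G)<\varepsilon\le c_1/\omega$, then $T(G)$ exists, and every choice of it satisfies $|\sigma|\lesssim\varepsilon$ and $\Delta\lesssim p\varepsilon$.*

(3) *$(t_n,C_n)\to(t,C)$ almost surely, and $\|t_n-t\|+\|C_n-C\|=O_P(n^{-1/3})$.*

(4) *In the coordinates of Conditions* D *and* R, *let $m_0$ and $\Sigma_0$ be the mean and covariance matrix of $X$ given $Y=0$. Then*

$$\|t-m_0\|+\|C/p-\Sigma_0\|\lesssim\omega/p+p^{-1/2}.$$

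For an elliptic model, $U$ is uniform and independent of $Y$, and Condition R imposes no monotonicity on the density. We are mainly interested in two non-elliptic families. In both, the observation is $\mu+BZ$, where $B$ is nonsingular and $Z$ has mean zero and identity covariance matrix.

**Condition I (independent components).** *The $Z_j$ are independent and have positive $C^2$ densities $f_j$ with*

$$\int\Big\{z^8+(1+z^2)(f_j'/f_j)^2+z^4(f_j''/f_j)^2\Big\}f_j(z)\,dz\le K.$$

**Condition P (Poincaré inequality).** *$Z$ has density $e^{-V}$, where $V$ is $C^2$ and the eigenvalues of $\nabla^2V$ lie in $[-K,K]$. Also, $\operatorname{Var}\varphi(Z)\le K\,\mathbb E\|\nabla\varphi(Z)\|^2$ for all locally Lipschitz $\varphi$.*

Condition I admits any fixed finite normal mixture, skew-normal law, or Student law with more than eight degrees of freedom as a standardized marginal. Condition P allows dependent coordinates and does not require $V$ to be convex.

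**Theorem 2.2.** *For each $K$ there are $K_1$ and $p_0$ with the following property. If $p\ge p_0$ and Condition* I *or* P *holds, then the distribution of $\mu+BZ$ belongs to $\mathcal F(K_1,\omega)$ with $\omega\asymp\sqrt p$, and all conclusions of Theorem* 2.1 *hold.*

For independent components we can say explicitly what the MVE estimates. Let $\gamma=(\mathbb EZ_1^3,\ldots,\mathbb EZ_p^3)'$ and $\tau^2=\sum_j(\mathbb EZ_j^4-1)$.

**Theorem 2.3.** *Under Condition* I *with $p\ge p_0$,*

$$\|B^{-1}(t-\mu)\|+\Big\|\frac1pB^{-1}C(B^{-1})'-\Big(I-\frac{\gamma\gamma'}{\tau^2}\Big)\Big\|\lesssim p^{-1/2}.\tag{2.2}$$

*If the $f_j$ are even, then $t=\mu$ and $B^{-1}C(B^{-1})'$ is diagonal. If they are also identical, $C$ is exactly proportional to the covariance matrix $BB'$.*

The matrix $\gamma\gamma'/\tau^2$ has norm $R^2=\|\gamma\|^2/\tau^2$, the squared multiple correlation of $\|Z\|^2$ with $Z$. It need not vanish as $p$ grows. For example, a common skewness of 1 and kurtosis of 5 give $R^2=1/4$ in every dimension.

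## 3. Cross-Checking at Non-Elliptic Models

Cross-checking accepts an efficient estimator when it is close to the MVE. He and Wang (1996, Theorem 3.1) justified this at elliptic models, where both estimators have the same limit. Theorem 2.3 shows how far the justification extends.

Let $T_{n,1}=(t_{n,1},C_{n,1})$ be the sample mean and covariance matrix, and let $T_{n,2}=(t_{n,2},C_{n,2})=(t_n,C_n/p)$. We modify the discrepancies of He and Wang by using relative eigenvalues, which are unchanged by every nonsingular affine transformation:

$$D_1=(t_{n,1}-t_{n,2})'C_{n,1}^{-1}(t_{n,1}-t_{n,2}),$$
$$D_2=1-\lambda_{\min}(C_{n,1}^{-1}C_{n,2}),\qquad D_3=|\lambda_{\max}(C_{n,1}^{-1}C_{n,2})-1|.$$

Given cut-off values $d_i$, set $T_n=T_{n,1}$ if $D_i\le d_i$ for all $i$, and $T_n=T_{n,2}$ otherwise.

**Theorem 3.1.** *Assume Condition* I *and $p\ge p_0$. There is a constant $k$, depending only on $K$, such that the following hold with probability one.*

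(1) *If $d_1,d_3>kp^{-1/2}$ and $d_2>R^2+kp^{-1/2}$, then $T_n=T_{n,1}$ for all large $n$.*

(2) *If $d_2<R^2-kp^{-1/2}$, then $T_n=T_{n,2}$ for all large $n$.*

In these models, symmetric components permit cut-off values of order $p^{-1/2}$, even if they are multimodal. Skewness causes a persistent false alarm unless $d_2$ allows for it.

## 4. Concluding Remarks

The order of the restriction $\omega\le c_0p$ cannot be improved. Let $U$ be uniform and independent of $Y=Y_0/\omega$. Let $Y_0$ have median zero and a positive $C^1$ density $g$ with $|g'|\le1$ and $g'(0)>0$. Conditions D and R hold with a fixed $K$ for all large $p$; for D, apply the proof of Theorem 2.2 to the normal law. The density of $X$ at radius $\sqrt p\,e^y$ is proportional to $e^{-py}g(\omega y)$, which increases near $y=0$ once $\omega>pg(0)/g'(0)$. A small translation then raises the probability of the central ball of mass 1/2, so that ball is not a solution. A unique solution would be rotation invariant, so Condition B fails.

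Nor can $p_0$ be chosen independently of $K$. Fix $p\ge2$ and take independent components with law $0.6N(0,\delta^2)+0.4N(0,1)$. A unique solution would be the central ball of mass 1/2. Its radius stays away from zero as $\delta\to0$, because $0.6^p<1/2$. However, an ellipsoid with one axis of order $\delta$ and the others bounded can cover half of the mass.

We have not computed $p_0$, and the value implicit in our proofs is large. In low dimensions, and for nonsmooth models such as uniform marginals, we prove nothing beyond Proposition 2.1.

## Appendix: Proofs

To treat $T(G)$ and the estimator together, suppose that $d(F,G)<\varepsilon$ and $|\alpha-1/2|\le\varepsilon$, and call an ellipsoid $E$ *admissible* if $P_G(E)\ge\alpha$. Ellipsoids form a Vapnik-Chervonenkis class. Hence the empirical measure $P_n$, with $\alpha=k_n/n$, qualifies with some $\varepsilon_n$ that tends to zero almost surely and is $O_P(n^{-1/2})$. For every $G$, the probability $P_G(E(a,S))$ is upper semicontinuous in $(a,S)$.

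**Proof of Proposition 2.1.** Take a sequence of such problems with $\varepsilon\to0$. By Condition C, $E(t,bC)$ is eventually admissible for each $b>1$. Any admissible $E(a,S)$ has $P_F(E(a,(1+\varepsilon)S))\ge1/2-2\varepsilon$, so these enlarged ellipsoids eventually meet a fixed ball. Their shortest axes stay away from zero, since otherwise they would lie in slabs converging, along a subsequence, to a hyperplane of probability at least 1/2.

Thus admissible pairs of bounded determinant eventually lie in a fixed compact set, and minimizers exist. Any limit point of minimizers has $F$-probability at least 1/2 and determinant at most $|C|$. By Condition B it equals $T(F)$. ∎

### A.1. Localization

In Sections A.1 to A.3 we work in the coordinates of Conditions D and R and write $P=P_F$. The letter $c$ denotes positive constants depending only on $K$. The constant $c_0$ is chosen last, so that $\omega/p$ and $1/p$ are as small as needed.

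A density with Lipschitz constant $L$ is at most $\sqrt L$. Hence $H(U)=\sup_yh_U(y)$ satisfies $\|H(U)\|_4\le\omega$. The density $h=\mathbb Eh_U$ of $Y$ has Lipschitz constant at most $\omega^2$. With $y_0=1/(4K\omega)$, it follows that

$$h\le\omega,\qquad h(y)\ge\omega/(2K)\quad\text{for }|y|\le2y_0.\tag{A.1}$$

For positive definite $A$, let $\Phi(A)=\operatorname{tr}(A-I)-\log|A|\ge0$. Elementary bounds for $x-1-\log x$, applied to the eigenvalues, give

$$\|A-I\|\lesssim\Phi(A)^{1/2}+\Phi(A),\qquad\Phi(A)\lesssim\|A-I\|^2\log\{2+1/\lambda_{\min}(A)\}.\tag{A.2}$$

We also use the identity

$$\operatorname{tr}(AJ)-p=(\operatorname{tr}A-p)+(\operatorname{tr}J-p)+\operatorname{tr}\{(A-I)(J-I)\}.\tag{A.3}$$

Parametrize an ellipsoid by $(a,M,s)$, with $|M|=1$, as

$$E=\{q\le0\},\qquad q(x)=e^{-2s}(x-a)'M(x-a)-p.$$

Put $\kappa=\Phi(M)+a'Ma=\operatorname{tr}M-p+a'Ma$ and $\pi(y)=P(e^yU\in E)$.

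The first lemma controls a conditional covariance matrix through moment and small ball bounds. This device is familiar from algorithmic robust statistics; see Bakshi et al. (2020).

**Lemma A.1.** (a) *For $y>s$, $\pi(y)\lesssim\{p(y-s)\}^{-3/2}$.*

(b) *If $-1\le y\le s\le1$ and $\pi(y)\ge(4K)^{-4/3}$, then $\kappa\lesssim1+p(s-y)$.*

**Proof.** Suppose $\pi=\pi(y)>0$, and condition on the event $e^yU\in E$. Let $m$ and $\Sigma$ be the conditional mean and covariance matrix of $U$, and let $W$ be the conditional mean of $\tilde U\tilde U'$. Then $\operatorname{tr}W=p+1$, $|W|=|\Sigma|$ and $\lambda_{\min}(\Sigma)\ge\lambda_{\min}(W)$.

Hölder's inequality and Condition D with $\Gamma=W-I$ give $\|W-I\|\le K\pi^{-1/4}$. The small ball bound with $K\delta^{1/K}=\pi/2$ gives $\lambda_{\min}(W)\ge\delta^2/2\gtrsim\pi^{2K}$. By (A.2),

$$-\log|\Sigma|=\Phi(W)\lesssim\pi^{-1/2}\log(2/\pi)\lesssim\pi^{-2/3}.$$

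Put $A=\Sigma^{1/2}M\Sigma^{1/2}$ and $b=m-e^{-y}a$. Taking the conditional mean of $q(e^yU)\le0$ yields

$$\operatorname{tr}A+b'Mb\le pe^{2(s-y)}.\tag{A.4}$$

Since $\operatorname{tr}A\ge p|\Sigma|^{1/p}$, we obtain $2p(y-s)\le-\log|\Sigma|$. This proves (a).

For (b), put $N=1+p(s-y)$. Now $\|m\|$, $\|\Sigma-I\|$, $1/\lambda_{\min}(\Sigma)$ and $\|\Sigma^{-1}-I\|$ are all $O(1)$. So is

$$\operatorname{tr}\Sigma^{-1}-p=\|m\|^2+\operatorname{tr}\{\Sigma^{-1}(\Sigma-I)^2\}.$$

By (A.4), $\operatorname{tr}A-p\lesssim N$ and $\Phi(A)+b'Mb\lesssim N$, whence $\|A-I\|\lesssim N$. Using (A.3) with $J=\Sigma^{-1}$ gives $\operatorname{tr}M-p\lesssim N$. Therefore $\lambda_{\max}(M)\lesssim N$ by (A.2), and $a'Ma\le2e^{2y}(b'Mb+m'Mm)\lesssim N$. ∎

**Lemma A.2.** *Every ellipsoid satisfies $P(E)\le P(Y\le s)+O(\omega/p)$. If $|s|\le y_0$, then*

$$P(E)\le P(Y\le s)+O(\omega/p)-c\min\{1,\omega\kappa/p\}.$$

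**Proof.** We have

$$P(E)=\int\mathbb E\big[h_U(y)1\{e^yU\in E\}\big]\,dy.$$

The integrand is at most $h(y)$, and by Hölder's inequality it is also at most $\omega\pi(y)^{3/4}$. By Lemma A.1(a), the range $y>s$ contributes at most a constant times

$$\omega\int_0^\infty\min\{1,(px)^{-9/8}\}\,dx=O(\omega/p).$$

This proves the first assertion.

Now let $|s|\le y_0$ and $0<s-y<\min\{y_0,(c\kappa-1)/p\}$, with $c$ small. Lemma A.1(b) gives $\pi(y)<(4K)^{-4/3}$. By (A.1), the integrand is then at most $\omega/(4K)\le h(y)-\omega/(4K)$. Integrating this saving over the indicated range, which may be empty, proves the second assertion. ∎

Let $\mathcal N_N$ be the compact set of ellipsoids with $\kappa\le N$ and $p|s|\le N$. The ball $(0,I,0)$ has probability 1/2. Consider any ellipsoid with $s\le0$ and $P(E)\ge1/2$. The first part of Lemma A.2 and (A.1) give $|s|\lesssim1/p$, and the second part then gives $\kappa\lesssim1$. Hence $T(F)$ exists, and all solutions lie in $\mathcal N_{N_0}$ for some $N_0$ depending only on $K$.

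### A.2. A local expansion

**Lemma A.3.** *Let $N$ depend only on $K$, and let $E_0\in\mathcal N_N$. There are a probability measure $\nu$ on $\partial E_0$ and a number $\beta\asymp\omega/p$ such that, for all $E_1\in\mathcal N_N$,*

$$P(E_1)-P(E_0)=-\beta\int q_1\,d\nu+O(\omega^2\rho^2/p^2),$$

*where $\rho=\|a_1-a_0\|+\|M_1-M_0\|+p|s_1-s_0|$. Neither $\nu$ nor $\beta$ depends on $N$.*

**Proof.** On $\mathcal N_N$, the eigenvalues of $M$ lie between two positive constants, and $\|M-I\|+\|a\|\lesssim1$. Write $q_i(x)=x'A_ix-2b_i'x+e_i-p$. For $\|u\|^2=p$, put $\psi_i(y)=q_i(e^yu)$. Here $u'A_iu\asymp p$, $|b_i'u|\lesssim\sqrt p$ and $e_i\lesssim1$.

Since $p$ is large, the origin is interior to $E_i$, and $\psi_i$ has a single zero $\ell_i=\ell_i(u)$. This zero lies in a fixed bounded interval, on which $\psi_i'\asymp p$ and $|\psi_i''|\lesssim p$. Moreover, $X\in E_i$ if and only if $Y\le\ell_i(U)$.

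On the same interval, $\psi_1-\psi_0$ and its derivative are $O(\xi)$, where

$$\xi=|u'(A_1-A_0)u|+|(b_1-b_0)'u|+|e_1-e_0|.$$

Thus $|\ell_1-\ell_0|\lesssim\xi/p$. Expanding $0=\psi_1(\ell_1)$ about $\ell_0$ and writing $x_0=e^{\ell_0}u$, we get

$$\ell_1-\ell_0=-q_1(x_0)/\psi_0'(\ell_0)+O(\xi^2/p^2).\tag{A.5}$$

We claim that $\|\xi(U)\|_4\lesssim\rho$. The norms of $A_1-A_0$, $b_1-b_0$ and $e_1-e_0$ are $O(\rho)$, so by Condition D it suffices to bound $\operatorname{tr}(A_1-A_0)$. Since $|M_i|=1$, we have $\operatorname{tr}(M_1-M_0)=\Phi(M_1)-\Phi(M_0)$. The gradient $I-M^{-1}$ of $\Phi$ has bounded norm on the segment joining $M_0$ and $M_1$. Hence

$$|\operatorname{tr}(A_1-A_0)|\lesssim\|M_1-M_0\|+p|s_1-s_0|,$$

which proves the claim.

Taking for $E_1$ the ball $(0,I,0)$ shows in particular that

$$\|\ell_0(U)\|_4\lesssim1/p,\qquad\mathbb Eh_U(\ell_0)=h(0)+O(\omega^2/p)\asymp\omega.\tag{A.6}$$

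Define $\beta$ and the probability measure $\nu$ by

$$\beta\int\varphi\,d\nu=\mathbb E\big[h_U(\ell_0)\varphi(x_0)/\psi_0'(\ell_0)\big].\tag{A.7}$$

Then $\beta\asymp\omega/p$. By (A.5) and the Lipschitz property of $h_U$,

$$P(E_1)-P(E_0)=\mathbb E\int_{\ell_0}^{\ell_1}h_U(y)\,dy=-\beta\int q_1\,d\nu+O\big(\mathbb E[(H+L)\xi^2]/p^2\big).$$

The Cauchy-Schwarz inequality completes the proof. ∎

### A.3. Proof of Theorem 2.1

*Part* (1). Let $E_0=E(t,C)$ be any solution, with parameters $(a_0,M_0,s_0)$. By Lemma A.3, $P(E)$ is continuous near $E_0$. Hence $P(E_0)=1/2$, and no nearby ellipsoid of equal volume has larger probability, since it could then be shrunk.

By the lemma again, $\int q\,d\nu$ is stationary at $(a_0,M_0)$ under the constraints $|M|=1$ and $s=s_0$. It follows that $\nu$ has mean $a_0$ and covariance matrix proportional to $M_0^{-1}$. (For symmetric convex bodies, such an isotropy condition was obtained by Artstein-Avidan and Katzin (2018).) Since $\int q_0\,d\nu=0$, the factor is $e^{2s_0}$. Consequently every ellipsoid satisfies

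$$\int q\,d\nu=e^{-2\sigma}(p+\Delta)-p,\tag{A.8}$$

where, in agreement with (2.1),

$$\sigma=s-s_0,\qquad\Delta=\operatorname{tr}(MM_0^{-1})-p+e^{-2s_0}(a-a_0)'M(a-a_0).$$

Let $\sigma_+$ and $\sigma_-$ be the positive and negative parts of $\sigma$. We show that, whenever $|\sigma|\le y_0/2$,

$$P(E)-\tfrac12\le O(\omega\sigma_+)-c\omega\sigma_--c\min\{1,\omega\Delta/p\}.\tag{A.9}$$

By (A.2), and (A.3) with $A=M$ and $J=M_0^{-1}$, we have $\Delta\lesssim1+\kappa$. Since $|s_0|\lesssim1/p$, Lemma A.2 and (A.1) give (A.9) with the additional term

$$O(\omega/p)-c\min\{1,\omega\kappa/p\}$$

on the right. Choose $N_1$ large, depending only on $K$. If $\kappa\ge N_1$, this term is nonpositive. If $p|\sigma|\ge N_1$, it is absorbed by the terms in $\sigma_\pm$.

In the remaining case $E\in\mathcal N_{N_0+N_1}$. Applying (A.2) to $M_0^{-1/2}MM_0^{-1/2}$ shows that $\rho^2\lesssim\Delta+p^2\sigma^2$. Lemma A.3 and (A.8) now give

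$$P(E)-\tfrac12=-\beta e^{-2\sigma}\Delta+\beta p(1-e^{-2\sigma})+O\big\{(\omega/p)^2(\Delta+p^2\sigma^2)\big\}.\tag{A.10}$$

Here $\beta\asymp\omega/p\le c_0$ and $p|\sigma|\le N_1$. For small $c_0$ the remainder is absorbed by the first two terms, and (A.9) follows.

Setting $\sigma=0$ in (A.9) gives the inequality in (1). Any other solution must therefore have $\Delta=0$, which proves Condition B.

Next, let $\sigma\ge0$. Since $0\in E_0$ and $2e^{\sigma/2}-1\le e^\sigma$, the triangle inequality shows that $E(t,e^{2\sigma}C)$ contains $e^{\sigma/2}E_0$. By (A.6) and Condition R,

$$P(E(t,e^{2\sigma}C))-\tfrac12\ge\mathbb E\int_{\ell_0}^{\ell_0+\sigma/2}h_U(y)\,dy\ge c\omega\sigma\qquad(0\le\sigma\le c/\omega).\tag{A.11}$$

This proves Condition C.

*Part* (2). By (A.11), some ellipsoid with $0\le\sigma\lesssim\varepsilon$ is admissible. Let $E(a,S)$ be admissible and of no larger volume. Then $E(a,(1+\varepsilon)S)$ has $F$-probability at least $1/2-2\varepsilon$, the same $\Delta$, and a size parameter $\sigma^*\lesssim\varepsilon$.

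We cannot have $\sigma^*<-y_0/2$, because enlarging this ellipsoid to size $-y_0/2$ would contradict (A.9) when $c_1$ is small. Thus (A.9) applies and gives

$$\omega\sigma^*_-+\min\{1,\omega\Delta/p\}\lesssim\omega\varepsilon.$$

Since $\omega\varepsilon\le c_1$ is small, $|\sigma|\lesssim\varepsilon$ and $\Delta\lesssim p\varepsilon$. These bounds define a compact set, so a minimizer exists.

*Part* (3). The preceding argument with $\varepsilon=\varepsilon_n$ shows that the estimated ellipsoid $E_n$ converges almost surely to $E_0$, and that $\sigma_n=O_P(n^{-1/2})$.

The ellipsoid $E_n^*=E(t,e^{2(\sigma_n-1/n)}C)$ has smaller volume than $E_n$, so $P_n(E_n^*)<P_n(E_n)$. Applying (A.10) to both ellipsoids gives, for some $c_F>0$,

$$c_F\Delta_n\le(P_n-P)(E_n)-(P_n-P)(E_n^*)+O_P(n^{-1}).$$

The functions $1_E-1_{E_0}$ with $\rho\le r$ form a Vapnik-Chervonenkis class. They vanish outside a set $\{|Y-\ell_0(U)|\lesssim r\}$, whose probability is $O(\omega r)$. These are the hypotheses of Kim and Pollard (1990, Lemma 4.1). It follows that, for each $\delta>0$ and uniformly near $E_0$,

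$$|(P_n-P)(1_E-1_{E_0})|\le\delta\rho^2+O_P(n^{-2/3}).$$

Both $E_n$ and $E_n^*$ have $\rho^2\lesssim\Delta_n+O_P(n^{-1})$. Taking $\delta$ small gives $\Delta_n=O_P(n^{-2/3})$, as required.

*Part* (4). The law $\nu_0$ of $X$ given $Y=0$ is defined by $\int\varphi\,d\nu_0=\mathbb E[h_U(0)\varphi(U)]/h(0)$. Let $\varphi$ be either the constant 1 or

$$\varphi(x)=x'Ax+b'x-\operatorname{tr}A,\qquad A=A',\quad\|A\|+\|b\|\le1.\tag{A.12}$$

Then $\|\varphi(U)\|_4\lesssim1$. Since $|\operatorname{tr}A|\le\sqrt p$, (A.6) gives $\|\varphi(x_0)-\varphi(U)\|_2\lesssim p^{-1/2}$. In the notation of Lemma A.3,

$$\psi_0'(\ell_0)=2(p-e_0+b_0'x_0)=2p\{1+O(p^{-1/2})\}.$$

Also, $\mathbb E|L(U)\ell_0\varphi(U)|\lesssim\omega^2/p$ by Hölder's inequality. Substitution in (A.7) yields

$$2p\beta\int\varphi\,d\nu=h(0)\int\varphi\,d\nu_0+O(\omega^2/p+\omega p^{-1/2}).$$

We have $h(0)\asymp\omega$ and $\int\varphi\,d\nu_0=O(1)$. Dividing by the same relation for $\varphi=1$ gives $\int\varphi\,d(\nu-\nu_0)=O(\omega/p+p^{-1/2})$. Now take the supremum over $A$ and $b$. Since $\nu$ has mean $t$, with $\|t\|\lesssim1$, and covariance matrix $C/p$, assertion (4) follows. ∎

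### A.4. Proofs of Theorems 2.2, 2.3 and 3.1

Let $f$ be the density of $Z$ and $r$ the median of $\|Z\|$. Throughout, $p$ is large.

**Lemma A.4.** *Under Condition* I, *the density of $\|Z\|$ at $r$ is $\gtrsim1$. Moreover, for $\varphi$ as in* (A.12),

$$\mathbb E\{\varphi(Z)\mid\|Z\|=r\}=-\gamma'A\gamma/\tau^2+O(p^{-1/2}).$$

**Proof.** We follow the usual proof of the local central limit theorem. Put $\zeta_j=Z_j^2-1$ and $Q=\sum_j\zeta_j/\tau$. Since $f_j\le\int|f_j'|\le\sqrt K$, we have $\mathbb E\zeta_j^2\asymp1$ and $\tau^2\asymp p$.

Let $\chi_j$ be the characteristic function of $\zeta_j$. Integration by parts, together with $\sup_z|\int_0^ze^{i\theta x^2}dx|\lesssim|\theta|^{-1/2}$, gives $|\chi_j(\theta)|\lesssim|\theta|^{-1/2}$. Cramér's inequality (Petrov (1975, Chapter I)) states that a characteristic function bounded in modulus by $b<1$ for $|\theta|\ge\theta_0$ is bounded by $1-(1-b^2)\theta^2/(8\theta_0^2)$ for $|\theta|<\theta_0$. Hence

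$$|\chi_j(\theta)|\le(1+c\theta^2)^{-1/8}\quad\text{for all }\theta.$$

The normal characteristic function with the same variance obeys the same bound, and at $\theta/\tau$ it differs from $\chi_j$ by $O(|\theta|^3p^{-3/2})$. Any product of at least $p-3$ such factors at $\theta/\tau$ is $O\{(1+\theta^2)^{-10}\}$. Replacing the factors one at a time, we find that $\prod_j\chi_j(\theta/\tau)$, with at most two factors omitted, equals

$$e^{-\theta^2/2}+O\{p^{-1/2}(1+\theta^2)^{-8}\}.$$

Write $\varphi(Z)=\sum_jg_j+\sum_{j\ne k}A_{jk}Z_jZ_k$, with $g_j=A_{jj}\zeta_j+b_jZ_j$. Taylor's formula gives

$$\mathbb Eg_je^{i\theta\zeta_j/\tau}=i\theta\,\mathbb E(g_j\zeta_j)/\tau+O\{\theta^2(|A_{jj}|+|b_j|)/p\},$$
$$\mathbb EZ_je^{i\theta\zeta_j/\tau}=i\theta\gamma_j/\tau+O(\theta^2/p).$$

Since $\sum_j(|A_{jj}|+|b_j|)\le\sqrt p$ and $\sum_{j,k}|A_{jk}|\le p$, independence yields

$$\mathbb E\varphi(Z)e^{i\theta Q}=(i\theta\alpha_1-\theta^2\alpha_2)e^{-\theta^2/2}+O\{p^{-1/2}(1+\theta^2)^{-2}\},$$

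where $\alpha_1=\sum_j\mathbb E(g_j\zeta_j)/\tau$ and $\alpha_2=\gamma'A\gamma/\tau^2$ are $O(1)$.

Let $\phi$ be the standard normal density. By Fourier inversion, the density of $Q$ is $\phi(x)+O(p^{-1/2})$, and its product with $\mathbb E\{\varphi(Z)\mid Q=x\}$ is

$$\{\alpha_1x+\alpha_2(x^2-1)\}\phi(x)+O(p^{-1/2}).$$

The Berry-Esseen theorem puts the median of $Q$ at $x=O(p^{-1/2})$. Evaluating both expressions there, and noting that $2r/\tau\asymp1$, proves the lemma. ∎

**Proof of Theorem 2.2.** Define the operator $\mathcal Df=pf+z'\nabla f$. We first verify three properties under either condition.

(i) $\|\varphi(Z)\|_4\lesssim1$ for $\varphi$ as in (A.12), and $P(\|Z\|^2\le p/2)\lesssim p^{-4}$.

(ii) $\int|v'\nabla f|\lesssim1$ for unit vectors $v$, and $\|(\mathcal D^2f/f)(Z)\|_2\lesssim p$.

(iii) The density of $\|Z\|$ at $r$ is $\gtrsim1$.

*Under Condition* I. The first bound in (i) is the inequality of Whittle (1960) for linear and quadratic forms in independent variables with bounded eighth moments. The second follows from Chernoff's bound, since $\mathbb Ee^{-\theta Z_j^2}\le\exp(-\theta+K\theta^2/2)$ for $\theta\ge0$.

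The scores $f_j'/f_j$ are independent and centered, so $\mathbb E(v'\nabla f/f)^2\le K$. Furthermore,

$$\mathcal D^2f/f=\sum_{j\ne k}u_ju_k+\sum_j\big(1+3z_jf_j'/f_j+z_j^2f_j''/f_j\big),\qquad u_j=1+z_jf_j'/f_j.$$

The $u_j$ are independent and centered, with bounded variances. Both sums therefore have $L_2$ norm $O(p)$, which proves (ii). Lemma A.4 gives (iii).

*Under Condition* P. Functions with Lipschitz constant 1 have exponential tails about their means, with constants depending only on $K$ (Gromov and Milman (1983)). Applied to $\|z\|$, this gives the second bound in (i).

For a $C^1$ function $g$ of polynomial growth, the Poincaré inequality applied to $g$ and to $(g-\mathbb Eg)^2$ gives

$$\|g-\mathbb Eg\|_4\lesssim(\mathbb E\|\nabla g\|^4)^{1/4}.\tag{A.13}$$

Taking $g$ linear gives $\|b'Z\|_4\lesssim\|b\|$, and hence $\mathbb E\|AZ\|^4\lesssim\|A\|^4$. Taking $g=\varphi$ then completes (i).

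Integration by parts gives $\mathbb E(v'\nabla V)^2=\mathbb Ev'\nabla^2Vv\le K$, which proves the first bound in (ii). It also gives $\mathbb Eg=p$ for $g=z'\nabla V$. Now $\|\nabla g\|\le\|\nabla V\|+K\|z\|$. The right side is $2K$-Lipschitz with $L_2$ norm $O(\sqrt p)$, so its $L_4$ norm is $O(\sqrt p)$ as well. Since

$$\mathcal D^2f/f=(p-g)^2-z'\nabla g,$$

the second bound in (ii) follows from (A.13).

For (iii) we use the Buser-Ledoux inequality in the form of De Ponti and Mondino (2021, Corollary 1.2). If $\nabla^2V\ge-KI$ and the spectral gap is at least $1/K$, then the Cheeger constant $\mathfrak h$ satisfies

$$1/K\le\max\{2.1\sqrt K\,\mathfrak h,\ 4.4\,\mathfrak h^2\}.$$

The density of $\|Z\|$ at $r$ is the weighted perimeter of a ball of probability 1/2. It is therefore at least $\mathfrak h/2\gtrsim1$.

We now deduce Conditions R and D for $X=\sqrt p\,Z/r$. Note that $r\asymp\sqrt p$ by (i).

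*Condition* R. The density $h_u(y)$ is proportional to $e^{py}f(re^yu/\sqrt p)$, so $h_u''/h_u=\mathcal D^2f/f$. Put

$$L(u)=\int|h_u''|=\mathbb E\{|\mathcal D^2f/f|\mid U=u\}.$$

When this is finite, $h_u'$ has limits at $\pm\infty$, and these vanish because $h_u$ is integrable. Thus $|h_u'|\le L(u)$. By (ii), $\|L(U)\|_2\lesssim p$, and by (iii), $h(0)\gtrsim\sqrt p$. Condition R follows with $\omega\asymp\sqrt p$.

*The moment bound in Condition* D. Since $\|U\|^2=p$, it suffices to consider $U'AU+b'U$ with $\operatorname{tr}A=0$. Its modulus is at most $2|Z'AZ|+2|b'Z|$ when $\|Z\|^2>p/2$, and it never exceeds $p(\|A\|+\|b\|)$. The bound follows from (i).

*The small ball bound in Condition* D. On any line with direction $e$, the supremum of $f$ is at most the integral of $|e'\nabla f|$ along that line. By (ii), a set that meets all lines of some direction in length at most $l$ thus has probability $O(l)$. Write $w=(w_0,v')'$. We may assume that $\delta$ is below a small absolute constant.

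Suppose first that $\delta\ge p^{-4}$. By (i), $|\,\|Z\|/\sqrt p-1|\le p^{-1/4}$ outside an event of probability $O(p^{-1/2})=O(\delta^{1/8})$. Off that event, $|w'\tilde U|\le\delta$ implies $|w_0+v'Z|\le\delta_1:=3\delta^{1/16}$. If $\|v\|\ge\sqrt{\delta_1}$, this has probability $O(\sqrt{\delta_1})$ by the bound for lines. Otherwise it forces $|v'Z|\ge1/2$, which has probability at most $4\delta_1$.

Suppose next that $\delta<p^{-4}$. Outside an event of probability at most $\delta^{1/4}$, we have $\|Z\|^2\le p\delta^{-1/4}$. Multiplying $|w'\tilde U|\le\delta$ by $|w_0-v'U|\,\|Z\|^2$ then gives

$$\big|w_0^2\|Z\|^2-p(v'Z)^2\big|\le2\delta^{3/4}p^{3/2}\le2\delta^{3/8}.$$

Take lines orthogonal to $v$, in a fixed direction, if $w_0^2\ge1/2$, and lines parallel to $v$ otherwise. On each of them the quadratic on the left has leading coefficient of modulus at least 1/2. The inequality therefore holds on a set of length $O(\delta^{3/16})$.

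In both cases $P(|w'\tilde U|\le\delta)\lesssim\delta^{1/32}$. Hence $F\in\mathcal F(K_1,\omega)$ for some $K_1$ depending only on $K$. Since $\omega\asymp\sqrt p$, the restriction $\omega\le c_0p$ of Theorem 2.1 holds for $p\ge p_0$. ∎

**Proof of Theorem 2.3.** By equivariance, take $\mu=0$ and $B=I$. Taking suprema over $A$ and $b$ in Lemma A.4 shows that, given $\|Z\|=r$, the mean and covariance matrix of $Z$ are within $O(p^{-1/2})$ of $0$ and $I-\gamma\gamma'/\tau^2$. Theorem 2.1(4), with $\omega\asymp r\asymp\sqrt p$, gives (2.2).

Being unique, $T(F)$ is invariant under every linear map that preserves $F$. Sign changes and permutations of the coordinates give the last two assertions. ∎

**Proof of Theorem 3.1.** Again take $\mu=0$ and $B=I$. Almost surely, $T_{n,1}\to(0,I)$ and $T_{n,2}\to(t,C/p)$. The extreme eigenvalues of $I-\gamma\gamma'/\tau^2$ are $1-R^2$ and $1$. By (2.2) and Weyl's inequality, $D_1$, $D_2$ and $D_3$ converge to constants within $kp^{-1/2}$ of $0$, $R^2$ and $0$, respectively. Both assertions follow. ∎

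## References

Artstein-Avidan, S. and Katzin, D. (2018). Isotropic measures and maximizing ellipsoids: between John and Loewner. Proc. Amer. Math. Soc. **146**, 5379-5390.

Bakshi, A., Diakonikolas, I., Hopkins, S. B., Kane, D., Karmalkar, S. and Kothari, P. K. (2020). Outlier-robust clustering of Gaussians and other non-spherical mixtures. In Proc. 61st IEEE Symposium on Foundations of Computer Science.

Cator, E. A. and Lopuhaä, H. P. (2012). Central limit theorem and influence function for the MCD estimators at general multivariate distributions. Bernoulli **18**, 520-551.

Cordero-Erausquin, D. and Rotem, L. (2023). Improved log-concavity for rotationally invariant measures of symmetric convex sets. Ann. Probab. **51**, 987-1003.

Davies, P. L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. Ann. Statist. **15**, 1269-1292.

Davies, P. L. (1992). The asymptotics of Rousseeuw's minimum volume ellipsoid estimator. Ann. Statist. **20**, 1828-1843.

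De Ponti, N. and Mondino, A. (2021). Sharp Cheeger-Buser type inequalities in RCD$(K,\infty)$ spaces. J. Geom. Anal. **31**, 2416-2438.

Gromov, M. and Milman, V. D. (1983). A topological application of the isoperimetric inequality. Amer. J. Math. **105**, 843-854.

He, X. and Wang, G. (1996). Cross-checking using the minimum volume ellipsoid estimator. Statist. Sinica **6**, 367-374.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. Ann. Statist. **18**, 191-219.

Paouris, G. and Pathak, R. (2026). Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522.

Petrov, V. V. (1975). Sums of Independent Random Variables. Springer, Berlin.

Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In Mathematical Statistics and Applications (Vol. B, Edited by W. Grossmann et al.), 283-297, Reidel, Dordrecht.

Tatsuoka, K. S. and Tyler, D. E. (2000). On the uniqueness of S-functionals and M-functionals under nonelliptical distributions. Ann. Statist. **28**, 1219-1243.

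Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. Theory Probab. Appl. **5**, 302-305.
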